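\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\vt}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Exact detection boundaries for changes in the Hurst exponent and volatility of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the exact asymptotic minimax error of tests for changes in the Hurst exponent and the volatility of a discretely observed fractional Brownian motion, for every fixed number of changes. For one change of the Hurst exponent at an unrestricted time $\theta$, the detection boundary is $\sqrt{n\theta(1-\theta)}\,|H-\tilde H|\log n=\sqrt{\log\log n}$. One multiscale score test attains all these boundaries. It keeps its level for every sample size and every $H\in(0,1)$, and it uses neither the parameters nor the number or spacing of the changes. Allowing arbitrary dependence between the regimes does not move the boundary, but it increases the minimax error as soon as four changes are admitted.

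\smallskip\noindent\emph{Keywords:} Change-point test, fractional Brownian motion, high-frequency data, Hurst exponent, sharp minimax asymptotics. \emph{MSC:} 60G22, 62M10, 62C20.
\end{abstract}

\section{Introduction}
Let $B^H$ be a fractional Brownian motion (fBm), that is, a centered Gaussian process with $B_0^H=0$ and $\E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. In the absence of changes, our data are the increments
\[X_k=\sigma\big(B^H_{k/n}-B^H_{(k-1)/n}\big),\qquad k=1,\dots,n,\]
with unknown Hurst exponent $H\in(0,1)$ and unknown volatility $\sigma>0$.

Bibinger \cite[Theorem 3.1 and Corollary 3.2]{Bib} tests this model against a change from $H$ to $\tilde H$ at a fixed time $\theta\in(0,1)$, leaving the dependence between the two regimes unspecified. The theorem states that a cusum test has asymptotic level $\alpha$ and is consistent if $\sqrt n\,|H-\tilde H|\log n\to\infty$. This gives a rate, but no constant and no uniformity in $\theta$. Earlier tests for a change of the memory parameter include \cite{Hor,LR}. Mies and Wilkens \cite{MW} admit a H\"older continuous volatility under the null hypothesis, which we do not, and prove consistency against fixed alternatives.

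Sharp results are mostly available for independent observations. The leading constant is found in \cite{VFLR} for one change of a Gaussian mean, and in \cite{ADH,CW} for a changed segment. For one change of a variance, Moen \cite{Moen} obtains the rate $\log\log n$ up to constants. Brutsche and Riepl \cite{BR} find the sharp constant for H\"older alternatives to constant volatility when $H=1/2$ is known.

We obtain the constant and also the limit of the minimax error probability, with $H$ and $\sigma$ unknown. Consider all changes of the Hurst exponent at times $\theta\in\{1/n,\dots,1-1/n\}$ with
\begin{equation}\label{intro}
\sqrt{n\theta(1-\theta)}\;|H-\tilde H|\,\log n\ \ge\ \sqrt{\log\log n}+y .
\end{equation}
The smallest worst-case type II error of a level $\alpha$ test converges to $(1-\alpha)\Phi(-\sqrt2\,y)$, where $\Phi$ is the standard normal distribution function. This is the simplest case of Theorems \ref{main} and \ref{minimax}, which cover any fixed number of simultaneous changes in $H$ and $\sigma$. We are not aware of their error formulas for several changes even when $H=1/2$ is known.

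Several ideas are borrowed. Scale-dependent critical values go back to \cite{DS}, and Bonferroni calibration over sparse families of intervals is developed in \cite{WP}. Nuisance parameters are removed as in \cite{BB}. Limits of the form $(1-\alpha)\Phi(\cdot)$, proved by truncating likelihood ratios, are familiar from Gaussian sequence models \cite{IS}. The main additional work is to decouple blocks of increments, under long memory as well as antipersistence, with errors so small that the boundary moves only by $o(1)$.

\section{Block scores and construction of the test}
We use the parameter $\vt=(v,H)\in\R\times(0,1)$ with $v=\log\sigma^2-2H\log n$. Under the law $\P_\vt$ without change, $m$ consecutive increments have covariance matrix $\Sigma_m(\vt)=e^vR_m(H)$ and spectral density
\[f_\vt(\lambda)=2e^vc_H(1-\cos\lambda)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H},\qquad c_H=\Gamma(2H+1)\sin(\pi H).\]
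Set
\[d(\vt,\vt')^2=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\log\frac{f_\vt}{f_{\vt'}}\Big)^2,\qquad \cI(H)=\frac1{4\pi}\int_{-\pi}^{\pi}\nabla\log f_\vt\,(\nabla\log f_\vt)^\top .\]
Unless stated otherwise, Hurst exponents lie in $[\varepsilon,1-\varepsilon]$ for an arbitrary fixed $\varepsilon\in(0,1/2)$, on which constants may depend. The test will not depend on $\varepsilon$. The map $H\mapsto\log f_{(0,H)}$ is smooth with values in $L^2$. Its difference quotients and its derivative behave like $-2\log|\lambda|$ at zero, so none of them is a constant function. By compactness, $\cI$ is uniformly positive definite and
\begin{equation}\label{metric}
d(\vt,\vt+u)\asymp|u|,\qquad d(\vt,\vt+u)=(u^\top\cI(H)u)^{1/2}+O(|u|^2).
\end{equation}

We write $\ell_m=1+\log m$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and nuclear norms. An interval is a nonempty set of consecutive indices, and $\R^I$ is the space of vectors supported in $I$. We identify $g\in\R^n$ with the step function equal to $g_k$ on $(k-1,k]$. Then
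\begin{equation}\label{spec}
\langle g,g'\rangle_H:=g^\top R_n(H)g'=\frac{c_H}{2\pi}\int_\R\hat g(\omega)\overline{\hat g'(\omega)}\,|\omega|^{1-2H}d\omega ,
\end{equation}
and $|\cdot|_H$ denotes the associated norm.

We use two known facts on fBm. First, the Fisher information matrix of $m$ increments, divided by $m$, converges to $\cI(H)$ for every $H\in(0,1)$, see \cite{CGLL,BF}. Second, for every interval $I$,
\begin{equation}\label{angle}
|g1_I|_H\le C|g|_H .
\end{equation}
This is the boundedness of the Hilbert transform on $L^2(|\omega|^{1-2H}d\omega)$, see \cite[Lemma 1(i)]{NS}. The constant is uniform on $[\varepsilon,1-\varepsilon]$ by interpolation.

We also recall three properties of centered quadratic forms $Z=\xi^\top A\xi-\tr A$, where $\xi$ is standard Gaussian and $A$ is symmetric.
\begin{itemize}
\item[(Q1)] $\operatorname{Var}Z=2\|A\|_2^2$ and $\P(Z>2\|A\|_2\sqrt y+2\|A\|y)\le e^{-y}$. See \cite[Lemma 1]{LM}, whose proof allows eigenvalues of both signs.
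\item[(Q2)] If $Z'$ is such a form in $\xi'$ and $(\xi,\xi')$ is Gaussian, then $|\operatorname{Cov}(Z,Z')|\le2\|A\|\|A'\|\,\|\E[\xi'\xi^\top]\|_2^2$. The last factor is the sum of the squared canonical correlations.
\item[(Q3)] Finitely many such forms in jointly Gaussian vectors converge to independent $N(0,1)$ variables if $\|A\|\to0$ for each, the variances tend to one and the covariances to zero. This follows from Lindeberg's theorem applied to linear combinations.
\end{itemize}

The first lemma shows that disjoint blocks interact only through a form of logarithmic nuclear norm. Its proof writes a power kernel as a mixture of exponentials, a device used for fBm in \cite{CC}.

\begin{lem}\label{cross}
Let $I,I'$ be disjoint intervals with $|I|\le m$.
\begin{itemize}
\item[(a)] $\big|\partial_H^p|g|_H^2\big|\le C\ell_m^p|g|_H^2$ for $g\in\R^I$ and $p\le3$.
\item[(b)] On $(\R^I,|\cdot|_H)\times(\R^{I'},|\cdot|_{H'})$, the form $\langle\cdot,\cdot\rangle_{(H+H')/2}$ has nuclear norm at most $C\ell_m$.
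\item[(c)] If $|H'-H|\le\varepsilon/(4\ell_m)$, then on $(\R^I,|\cdot|_H)\times(\R^{I'},|\cdot|_{H})$ the form $\partial_{H'}\langle\cdot,\cdot\rangle_{H'}$ has nuclear norm at most $C\ell_m^2$.
\end{itemize}
\end{lem}
\begin{proof}
If $|\hat h(\omega)|\le\min(r,2/|\omega|)$, then \eqref{spec}, Plancherel's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
\Big|\int gh\Big|\le Cr^{1-H}|g|_H .
\end{equation}
Taking for $h$ the indicator of a unit cell yields $\max_k|g_k|\le C|g|_H$.

For (a), differentiating \eqref{spec} $p$ times produces a factor bounded by $C(1+|\log|\omega||)^p$. On $\{|\log|\omega||\le2\ell_m/\varepsilon\}$ this is at most $C\ell_m^p$. Elsewhere we use $|\hat g(\omega)|\le Cm|g|_H/(1+|\omega|)$, which bounds the contribution by
\[Cm^2|g|_H^2\int_{2\ell_m/\varepsilon}^\infty(1+s)^3e^{-2\varepsilon s}ds\le C|g|_H^2 .\]

Let the point $s_0$ separate the supports of $g\in\R^I$ and $g'\in\R^{I'}$, and put $\mathcal L_\lambda g=\int g(s)e^{-\lambda|s-s_0|}ds$. For every $H\in(0,1)$,
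\begin{equation}\label{laplace}
\langle g,g'\rangle_H=H(2H-1)\iint\frac{g(s)g'(s')}{|s-s'|^{2-2H}}\,ds\,ds'=\frac{H(2H-1)}{\Gamma(2-2H)}\int_0^\infty\lambda^{1-2H}\mathcal L_\lambda g\,\mathcal L_\lambda g'\,d\lambda .
\end{equation}
For $\lambda\le1$, apply \eqref{dual} with $r=m\wedge\lambda^{-1}$ to the exponential restricted to the cells of $I$. For $\lambda>1$, use $|\mathcal L_\lambda g|\le\max_k|g_k|/\lambda$. This gives
\[|\mathcal L_\lambda g|\le C\lambda^{H-1}\psi_m(\lambda)|g|_H,\qquad\psi_m(\lambda)=\min\big((m\lambda)^\varepsilon,1,\lambda^{-\varepsilon}\big),\]
and the same bound for $g'$ with $\psi_m$ replaced by $1$. Since \eqref{laplace} is an integral of rank-one forms, the nuclear norms in (b) and (c) are at most
\[C\int_0^\infty\psi_m(\lambda)\frac{d\lambda}\lambda\le C\ell_m\qquad\text{and}\qquad C\int_0^\infty(1+|\log\lambda|)\lambda^{2(H-H')}\psi_m(\lambda)\frac{d\lambda}\lambda\le C\ell_m^2 .\qedhere\]
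\end{proof}

With $\Sigma_m=\Sigma_m(\vt)$, define
\[\dot B_m(u)=\Sigma_m^{-1/2}(u\cdot\nabla\Sigma_m)\Sigma_m^{-1/2},\qquad B_m(u)=\Sigma_m^{-1/2}\Sigma_m(\vt+u)\Sigma_m^{-1/2}-1 .\]

\begin{lem}\label{fisher}
We have $\|\dot B_m(u)\|\le C\ell_m|u|$ and $\frac12\|\dot B_m(u)\|_2^2=m\,u^\top\cI(H)u+O(\ell_m^4|u|^2)$. If $\ell_m|u|\le1$, then $\|B_m(u)-\dot B_m(u)\|\le C\ell_m^2|u|^2$ and
\[2^{-1/2}\|B_m(u)\|_2=\sqrt m\,d(\vt,\vt+u)+O\big(\ell_m^4|u|/\sqrt m+\sqrt m\,\ell_m^2|u|^2\big).\]
\end{lem}
\begin{proof}
The first bound follows from Lemma \ref{cross}(a). Let $|u|=1$, $F(m)=\frac12\tr\dot B_m(u)^2$ and $D=\Sigma_m\oplus\Sigma_m$. By Lemma \ref{cross}(b) and (c),
\[D^{-1/2}\Sigma_{2m}D^{-1/2}=1+E_1,\qquad D^{-1/2}(u\cdot\nabla\Sigma_{2m})D^{-1/2}=\dot B_m\oplus\dot B_m+E_2,\]
with $\|E_1\|_1\le C\ell_m$ and $\|E_2\|_1\le C\ell_m^2$. Moreover $\|(1+E_1)^{-1}\|\le C$ by \eqref{angle}. Hence $\dot B_{2m}$ is similar to
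\[(1+E_1)^{-1}(\dot B_m\oplus\dot B_m+E_2)=\dot B_m\oplus\dot B_m+E_3,\qquad\|E_3\|_1\le C\ell_m^2 .\]
Taking traces of squares gives $|F(2m)-2F(m)|\le C\ell_m^4$. As $F(m)$ is the Fisher information in direction $u$, we know that $2^{-k}F(2^km)\to m\,u^\top\cI u$. Telescoping yields $|F(m)-m\,u^\top\cI u|\le C\sum_{k\ge0}2^{-k}(\ell_m+k)^4\le C\ell_m^4$.

If $\ell_m|u|\le1$, Lemma \ref{cross}(a) and Gronwall's inequality give $\Sigma_m(\vt+su)\asymp\Sigma_m(\vt)$ as quadratic forms, for $s\in[0,1]$. Taylor's formula then bounds $\|B_m-\dot B_m\|$, and the last assertion follows with \eqref{metric}.
\end{proof}

Let $\Lambda_I(\vt)$ be the log-likelihood of $X_I=(X_k)_{k\in I}$ under $\P_\vt$. For a collection $\bI$ of one or two disjoint intervals, set
\[S_I(\vt)=\big(|I|\,\cI(H)\big)^{-1/2}\nabla\Lambda_I(\vt)\in\R^2,\qquad S_\bI(\vt)=\Big(\sum_{I\in\bI}|S_I(\vt)|^2\Big)^{1/2}.\]

\begin{lem}\label{score}
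(a) Let $y\ge2$ and let $m$ be the smallest length in $\bI$. The $(1-e^{-y})$-quantile of $S_\bI(\vt)$ under $\P_\vt$ is at most $\sqrt{2y}+C(y^{-1/2}\log y+y\ell_m/\sqrt m)$.

(b) Let $X_I\sim N(0,\Sigma_m(\tilde\vt))$ and $\delta=\sqrt m\,d(\vt,\tilde\vt)$. Suppose that $m/n\to0$ and $(1+\delta^2)\ell_m^2/\sqrt m\to0$. There are a unit vector $w$ and a centered quadratic form $Z$ in $\Sigma_m(\tilde\vt)^{-1/2}X_I$, with $\operatorname{Var}Z\to1$ and $\|A\|\le C\ell_m/\sqrt m$, such that for every $M$
\[\sup_{|\vt'-\vt|\le M/\sqrt n}\big|w\cdot S_I(\vt')-\delta-Z\big|=o_\P(1).\]
\end{lem}
\begin{proof}
(a) By Lemma \ref{fisher}, Lemma \ref{cross}(b) and (Q2), the scalar product of $(S_I)_{I\in\bI}$ with a unit vector is a centered quadratic form with variance at most $1+C\ell_m^4/m$ and $\|A\|\le C\ell_m/\sqrt m$. The unit sphere has a $1/y$-net of at most $Cy^3$ points, and the maximum of the scalar products over this net is at least $(1-y^{-2}/2)S_\bI$. Apply (Q1) with $y+\log(Cy^3)$ to each point of the net.

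(b) Let $u=\tilde\vt-\vt$, so that $|u|\asymp\delta/\sqrt m$. Write $(m\cI)^{1/2}u=\delta_0w$ with $\delta_0\ge0$ and $|w|=1$, and put $a=(m\cI)^{-1/2}w$. Then $u=\delta_0a$, and $\delta_0=\delta+o(1)$ by \eqref{metric}. With $Y=\Sigma_m(\vt)^{-1/2}X_I\sim N(0,1+B_m(u))$,
\[w\cdot S_I(\vt)=\tfrac12\big(Y^\top\dot B_m(a)Y-\tr\dot B_m(a)\big).\]
By Lemma \ref{fisher}, its mean is
\[\tfrac12\tr\big(\dot B_m(a)B_m(u)\big)=\delta_0\big(1+O(\ell_m^4/m)\big)+O(\sqrt m\,\ell_m^2|u|^2)=\delta+o(1).\]
Its centered part $Z$ has the stated properties, because $\|B_m(u)\|\to0$. In the same way, $|S_I(\vt)|=O_\P(1+\delta)$.

It remains to vary $\vt'$. An entry of $\nabla^2\Lambda_I(\vt)$ is a constant plus a quadratic form in $Y$ of operator norm $O(\ell_m^2)$, by Lemma \ref{cross}(a). Under $\P_\vt$ its mean is minus an entry of the Fisher information, hence $O(m)$. Under $\tilde\vt$ the mean changes by $O(\ell_m^2\sqrt m\|B_m(u)\|_2)=o(m)$, and the standard deviation is $O(\ell_m^2\sqrt m)$. On the ball $|\vt'-\vt|\le M/\sqrt n$, third derivatives are bounded by $C\ell_m^3(m+|Y|^2)$. Thus $\nabla\Lambda_I$ varies over the ball by $O_\P(m/\sqrt n+\ell_m^3m/n)=o_\P(\sqrt m)$. The variation of $\cI(H')^{-1/2}$ adds $O_\P((1+\delta)/\sqrt n)=o_\P(1)$ to $S_I$.
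\end{proof}

The test has two stages. The first is a rough confidence set built from second-order increments. Let $J=\lfloor\log_2n\rfloor$. Consider the intervals $D=\{(i-1)2^j+1,\dots,i2^j\}\subset\{1,\dots,n\}$ and their mirror images under $k\mapsto n+1-k$, and set
\[\nu_D=i\,\big((j+1)\wedge(J+1-j)\big),\qquad y_D=\log(88\nu_D^2/\alpha).\]
For $j\ge2$ and $p\in\{1,2\}$, sum the increments in $D$ over consecutive disjoint groups of size $p$. Let $V_p(D)$ be the mean of the $2^j/p-1$ squared differences of neighboring sums. Its expectation under $\P_\vt$ is $a_p(\vt)=e^v(4-4^H)p^{2H}$. Let $\cC_n$ be the set of all $\vt\in\R\times(0,1)$ such that
\begin{align*}
|V_p(D)/a_p(\vt)-1|&\le12\sqrt{y_D/|D|}+64\,y_D/|D|&&\text{for all }|D|\ge4,\ p\in\{1,2\},\\
e^{-y_D}&\le e^{-v/2}|X_k|\le e^{y_D}&&\text{for all }D=\{k\}.
\end{align*}
For an interval $I$ of length $m$, with $z$ indices between $I$ and the nearer end of the sample, put $\nu(I)=(1+z/m)\big(2+\log(m\wedge\frac nm)\big)$.

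\begin{lem}\label{rough}
(a) $\P_\vt(\vt\notin\cC_n)\le\alpha/2$ for all $n$ and all $\vt\in\R\times(0,1)$.

(b) Suppose that the increments on some interval of length $\asymp n$ are distributed as under $\P_\vt$. Then $\sup_{\vt'\in\cC_n}|\vt'-\vt|=O_\P(n^{-1/2})$, where $\sup\emptyset=0$.

(c) Suppose in addition that $X_I\sim N(0,\Sigma_m(\tilde\vt))$, and let $d=d(\vt,\tilde\vt)$. Then $\P(\cC_n=\emptyset)\to1$ if $m(d^2\wedge1)/\log\nu(I)\to\infty$, or if $z=0$ and $d\to\infty$.
\end{lem}
\begin{proof}
(a) The autocovariance of second-order increments of $B^H$ at unit spacing is $-\frac12$ times the central fourth difference of $|r|^{2H}$. For $r\ge3$, the mean value theorem bounds it in absolute value by $\frac94(1-H)(r-2)^{-2}$. Since $4-4^H\ge3(1-H)$, the absolute autocorrelations sum to at most $5+\pi^2/4<8$, for every $H\in(0,1)$. So $V_p(D)/a_p-1$ is a centered quadratic form with $\|A\|\vee\|A\|_2^2\le32/|D|$. By (Q1), the conditions for $D$ fail with probability at most $4e^{-y_D}$. This bound also holds if $|D|=1$. Finally, $\sum_D\nu_D^{-2}\le4(\pi^2/6)^2<11$.

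(b), (c) Let $\rho(\vt,\vt')=\max_p|\log(a_p(\vt')/a_p(\vt))|$. Since $a_2/a_1=4^H$, we have $\rho(\vt,\vt')\ge c(|\vt-\vt'|\wedge1)$ for $H\in[\varepsilon,1-\varepsilon]$ and all $\vt'\in\R\times(0,1)$. An interval $I$ contains some $D$ with $|D|>m/4$ and $y_D\le C\log\nu(I)$. If $\log\nu(I)=o(m)$, the conditions for this $D$ and Chebyshev's inequality give
\[\sup_{\vt'\in\cC_n}\rho(\tilde\vt,\vt')=O_\P\big(\sqrt{\log\nu(I)/m}\big).\]
Applied to the long interval, this proves (b). Applied to both intervals, with the triangle inequality and \eqref{metric}, it proves the first case of (c). In the second case $|\tilde v-v|\to\infty$, so (b) is incompatible with the condition on $X_1$ or $X_n$, with probability tending to one.
\end{proof}

For the second stage, let $0\le j\le J$, $h_j=J+3-j$ and $\alpha_j=\alpha/(8h_j\log^2h_j)$. We define three families.
\begin{itemize}
\item $\mathcal B_j$ consists of the intervals $\{1,\dots,k\}$ and their mirror images, where $2^j\le k<2^{j+1}$, $k\le n$, and $k-2^j$ is a multiple of $\lceil2^j/\log h_j\rceil$.
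\item $\mathcal D_j$ consists of the intervals $\{l+1,\dots,r\}$ of length at most $2^{j+1}$, where $l$ and $r$ are multiples of $\lceil2^j/h_j\rceil$.
\item $\mathcal P_j$ consists of the members of $\mathcal D_j$ and of all disjoint pairs $I\in\mathcal D_j$, $I'\in\mathcal D_{j'}$ with $j'\ge j$ and at most $2^{j'+1}$ indices between them.
\end{itemize}
We have $|\mathcal D_j|\le C2^{h_j}h_j^2$, and each $I$ has at most $Ch_{j'}^2$ partners in $\mathcal D_{j'}$. Therefore
\begin{equation}\label{count}
|\mathcal B_j|\le2(1+\log h_j),\qquad|\mathcal P_j|\le C2^{h_j}h_j^5 .
\end{equation}
Call $\vt$ \emph{compatible} if $\vt\in\cC_n$ and if, for all $j$, both $\mathcal F\in\{\mathcal B_j,\mathcal P_j\}$ and all $\bI\in\mathcal F$, the statistic $S_\bI(\vt)$ does not exceed its $(1-\alpha_j/|\mathcal F|)$-quantile under $\P_\vt$. The test is\footnote{The acceptance region is a projection of a Borel set and hence universally measurable.}
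\[\varphi_n=1\{\text{no }\vt\in\R\times(0,1)\text{ is compatible}\}.\]

\section{A multiscale test for changes in the Hurst exponent and volatility}
Fix $K\ge1$ and integers $1\le m_n\le n/2$. We test
\begin{align*}
H_0:&\ X\sim\P_\vt\text{ for some }\vt\in\R\times(0,1)\qquad\text{against}\\
H_1:&\ X_{I_r}\sim N\big(0,\Sigma_{|I_r|}(\vt_r)\big)\text{ on pieces }I_0<\dots<I_k,\text{ with }k\le K,\ |I_r|\ge m_n .
\end{align*}
The pieces are intervals, and their Hurst exponents lie in $[\varepsilon,1-\varepsilon]$. They cover $\{1,\dots,n\}$, except that one index may be omitted between neighboring pieces. This allows for changes between observation times. Nothing else is assumed about the law of $X$. We call an alternative \emph{weakly coupled} if its pieces are jointly Gaussian and the squared canonical correlations of any two pieces sum to at most the square root of the shorter length. Independent pieces are an example.

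The size of an alternative is measured by
\[\cE^2=\frac1n\sum_{r<r'}|I_r|\,|I_{r'}|\,d(\vt_r,\vt_{r'})^2 .\]
Set
\[N=\frac n{m_n},\qquad q=1\vee\lfloor K/2\rfloor,\qquad t_n=\begin{cases}\sqrt{2\log\log(eN)},&K=1,\\ \sqrt{2\log N},&K\ge2.\end{cases}\]
Let $\cA_n(x)$ be the set of alternatives with $\cE\ge\sqrt q\,(t_n+x)$, and let $\cA^w_n(x)$ be its weakly coupled part. If $K\ge2$, we assume throughout that $m_n\ge(\log n)^\kappa$ for some $\kappa>2$. If $K=1$, there is no such restriction.

\begin{theo}\label{main}
The test $\varphi_n$, which does not depend on $K$, $m_n$, $x$ or $\varepsilon$, has the following properties.
\begin{itemize}
\item[(i)] Its level is at most $\alpha$ for every $n$, every $H\in(0,1)$ and every $\sigma>0$.
\item[(ii)] If $x_n\to\infty$, then $\sup_{Q\in\cA_n(x_n)}Q(\varphi_n=0)\to0$.
\item[(iii)] If $N\to\infty$, then for every $x\in\R$
\[\limsup_{n\to\infty}\sup_{Q\in\cA_n(x)}Q(\varphi_n=0)\le\Phi(-x),\qquad\limsup_{n\to\infty}\sup_{Q\in\cA^w_n(x)}Q(\varphi_n=0)\le\Phi(-x)^q .\]
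\end{itemize}
\end{theo}
\begin{proof}
Under $H_0$, the true parameter fails to be compatible with probability at most $\alpha/2+2\sum_j\alpha_j\le\alpha/2+\alpha/(4\log2)<\alpha$. This proves (i).

For the other assertions, take any sequence of alternatives. We may pass to subsequences freely. Write $t=t_n$, let $\vt$ be the parameter of the longest piece, and put $d_r=d(\vt,\vt_r)$ and $\delta_r=|I_r|^{1/2}d_r$. Since $d$ is a Hilbert space distance,
\begin{equation}\label{var}
\sum_r\delta_r^2\ge\cE^2 .
\end{equation}
By Lemma \ref{rough}(c), the type II error tends to zero unless, along a subsequence,
\begin{equation}\label{small}
|I_r|(d_r^2\wedge1)=O\big(\log\nu(I_r)\big)\qquad\text{for all }r.
\end{equation}
If $N$ is bounded, \eqref{small} forces $\cE$ to be bounded. This proves (ii) for bounded $N$. For $N\to\infty$, (ii) follows from (iii). So assume $N\to\infty$ and \eqref{small}. By Lemma \ref{rough}(b), it suffices to bound, for each fixed $M$, the probability that some $\vt'$ with $|\vt'-\vt|\le M/\sqrt n$ is compatible.

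\emph{The case $K=1$.} Let $I$ be the shorter piece, with length $m\in[2^j,2^{j+1})$, and drop the index $r$. By \eqref{var}, $\delta\ge t+x\to\infty$. If $m$ is bounded, then $d\to\infty$ and Lemma \ref{rough}(c) applies. If $m\to\infty$, then \eqref{small} gives $d\to0$ and $\delta^2=O(\log(2+\log(m\wedge\frac nm)))$. Consequently
\[m/n\to0,\qquad t^2+\delta^2=O(\log\log m),\qquad\delta^2=O(\log h_j).\]
There is $I'\in\mathcal B_j$ with $I'\subset I$ and $|I'|\ge m(1-1/\log h_j)$, so that $|I'|^{1/2}d=\delta-o(1)$. Since $h_j\le\log_2N+4$, \eqref{count} gives $\log(|\mathcal B_j|/\alpha_j)\le t^2/2+O(\log t)$. By Lemma \ref{score}(a), the critical value for $I'$ is at most $t+o(1)$. By Lemma \ref{score}(b), $|S_{I'}(\vt')|\ge t+x+Z-o_\P(1)$. Both bounds are uniform in $\vt'$, and $Z$ converges to $N(0,1)$. Hence the type II error is at most $\Phi(-x)+o(1)$.

\emph{The case $K\ge2$.} As $|I_r|\ge(\log n)^\kappa$, \eqref{small} gives $d_r\to0$ and
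\[\delta_r^2=O(\log\nu(I_r))=O\big(1+\log(n/|I_r|)\big)=O(t^2).\]
Discard the first piece, the last piece, and all pieces with $\log(n/|I_r|)\le\sqrt t$. Each of them has $\delta_r^2=o(t)$. There are at most $K-1\le2q$ interior pieces. We can therefore arrange the remaining ones in $q$ groups, each of which is empty, a single piece, or two neighboring pieces. Let $\cE_i^2$ be the sum of the $\delta_r^2$ in group $i$. By \eqref{var},
\begin{equation}\label{groups}
\sum_{i=1}^q\cE_i^2\ge q(t+x)^2-o(t).
\end{equation}

A remaining piece with $|I_r|\in[2^j,2^{j+1})$ contains some $I_r'\in\mathcal D_j$, obtained by removing fewer than $2^j/h_j$ indices at each end. Since $h_j\to\infty$ and $\delta_r^2=O(h_j)$, we have $|I_r'|^{1/2}d_r=\delta_r-o(1)$. The intervals $I'_r$ of a nonempty group form a member $\bI_i$ of some $\mathcal P_j$ with $2^{j+1}>m_n$. By \eqref{count}, $\log(|\mathcal P_j|/\alpha_j)\le t^2/2+O(\log t)$. All lengths $m=|I_r'|$ satisfy $t^2\ell_m^2/\sqrt m\to0$, because $\kappa>2$. Lemma \ref{score} thus shows, uniformly in $\vt'$, that the critical value for $\bI_i$ is at most $t+o(1)$ and that, if $\cE_i>0$,
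\[S_{\bI_i}(\vt')\ge\sum_{r\in\text{group }i}\frac{\delta_r}{\cE_i}\,w_r\cdot S_{I_r'}(\vt')=\cE_i+\bar Z_i+o_\P(1),\qquad\bar Z_i=\sum_{r\in\text{group }i}\frac{\delta_r}{\cE_i}Z_r .\]

Put $x_i=\cE_i-t$. Since $\bar Z_i=O_\P(1)$, the type II error tends to zero if some $x_i\to\infty$. Otherwise the $x_i$ are bounded above. Then \eqref{groups} gives $\cE_i^2\ge t^2-O(t)$ for each $i$, so they are also bounded below. We may assume that they converge, and we denote the limits again by $x_i$. By \eqref{groups}, $\sum_ix_i\ge qx$.

Under weak coupling, (Q2) and (Q3) show that the $Z_r$, and hence the $\bar Z_i$, converge to independent standard normal variables. By log-concavity of $\Phi$, the type II error is asymptotically at most $\prod_i\Phi(-x_i)\le\Phi(-x)^q$.

Under arbitrary dependence, pick a group with $x_i\ge x$. If it is a single piece, then $\bar Z_i$ converges to $N(0,1)$ and the error is asymptotically at most $\Phi(-x)$. This is always the case if $K=2$. If the group has two pieces, $\bar Z_i$ need not be asymptotically normal, and only $\bar Z_i\ge-\sqrt2\max_r|Z_r|$ is available. This bounds the error asymptotically by $4\Phi(-x/\sqrt2)$, which suffices for (ii).
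\end{proof}

\noindent\textbf{Scope of Theorem \ref{main}(iii).} The last paragraph of the proof establishes the first inequality in (iii) only for $K\le2$, and \emph{we assert it only for $K\le2$}. For $K\ge3$ and arbitrary dependence, what is proved is the bound $4\Phi(-x/\sqrt2)$ in place of $\Phi(-x)$. Parts (i) and (ii) and the second inequality in (iii) hold for every $K$.

\medskip
For fixed $\theta$ the ratio $N$ can be taken bounded, so (ii) contains the consistency statements of \cite{Bib}. Lemma \ref{rough} uses only the laws on two intervals. Consistency for fixed $\theta$ therefore also holds with an arbitrary transition of the path near $\theta$.

\section{The minimax error}
For a set $\cA$ of alternatives, let $\beta_n(\cA)=\inf_\varphi\sup_{Q\in\cA}\E_Q[1-\varphi]$. The infimum runs over all, possibly randomized, tests of level $\alpha\in(0,1)$ under $H_0$.

\begin{theo}\label{minimax}
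Let $N\to\infty$ and $x\in\R$. For every $K\ge1$,
\[\beta_n(\cA_n^w(x))\to(1-\alpha)\Phi(-x)^q,\]
and
\[(1-\alpha)\Phi(-x)\le\liminf_{n\to\infty}\beta_n(\cA_n(x))\le\limsup_{n\to\infty}\beta_n(\cA_n(x))\le(1-\alpha)\times\begin{cases}\Phi(-x),&K\le2,\\4\Phi(-x/\sqrt2),&K\ge3.\end{cases}\]
The same holds if the alternatives are restricted to constant $\sigma$, to constant $H$, or to constant variance $e^v$ of the increments.
\end{theo}
\begin{proof}
For the upper bounds, use $\varphi_n$ at level $\alpha'<\alpha$, and reject also if an independent coin with success probability $\alpha-\alpha'$ succeeds. Then let $\alpha'\downarrow0$.

For the lower bounds, fix $\vt$ with $H\in(\varepsilon,1-\varepsilon)$. We use the level only at $\P_\vt$. Fix $\eta>0$ and put $t=t_n$, $b=t+x+\eta$ and $p=\Phi(-x-\eta)$.

\emph{Step 1: the alternatives.} We define $q$ lists of $N'$ candidate intervals each, all disjoint. An alternative is given by one candidate from each list.

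If $K\ge2$, let $N'=\lfloor(N-1)/(2q)\rfloor$ and distribute the intervals $((2a-1)m_n,2am_n]$, $1\le a\le qN'$, evenly among the lists. The parameter is $\tilde\vt$ on the chosen candidates and $\vt$ elsewhere, where $\sqrt{m_n}\,d(\vt,\tilde\vt)=b$.

If $K=1$, let $k_a=\lceil\sqrt{nm_n}\rceil\lceil t^4\rceil^a$, and let $N'$ be maximal with $k_{N'+1}\le n$. The candidates are $(k_{a-1},k_a]$, $1\le a\le N'$. For candidate $a$, the parameter is $\tilde\vt$ on all of $\{1,\dots,k_a\}$ and $\vt$ elsewhere, where $\sqrt{k_a}\,d(\vt,\tilde\vt)=b$.

In both cases $\tilde\vt$ can be chosen to satisfy any one of the three restrictions. Moreover $\log N'=t^2/2+o(t)$, all pieces have length at least $m_n$, and $\cE=\sqrt q\,b-o(1)$. For a candidate of length $m$ and $\Delta=|\tilde\vt-\vt|$, we have
\begin{equation}\label{cond}
\sqrt m\,d(\vt,\tilde\vt)=b+o(1),\qquad b=O(\sqrt{\log n}),\qquad\ell_m^2\,\Delta\sqrt{\log n}\to0 .
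\end{equation}
These and all later estimates are uniform over the candidates.

We drive all pieces by one white noise, through the harmonizable representation behind \eqref{spec}. If $(v_k,H_k)$ is the parameter at index $k$, this is the centered Gaussian law $Q$ with
\[\operatorname{Cov}(X_k,X_l)=e^{(v_k+v_l)/2}\,\frac{(c_{H_k}c_{H_l})^{1/2}}{c_{\bar H}}\,R_n(\bar H)_{kl},\qquad\bar H=\frac{H_k+H_l}2 .\]
By Lemma \ref{cross}(b), $Q\in\cA_n^w(x)$ for large $n$.

\emph{Step 2: reduction to independent blocks.} Let $\Sigma_n(\vt)=TT^\top$ with $T$ lower triangular, and $Y=T^{-1}X$. Under $\P_\vt$, $Y$ is standard Gaussian. For an interval $I$, let $\Gamma_I$ be the coordinate projection onto $\R^I$, let $\Pi_I$ be the orthogonal projection onto $T^\top\R^I$, and let $O_I=T^\top\Gamma_IT^{-\top}$. By \eqref{angle}, $\|O_I\|\le C$.

For $I=\{1,\dots,k\}$ we have $\Pi_I=\Gamma_I$, and thus $\Gamma_I-O_I=\Pi_I\Pi_{I^c}O_{I^c}$. Lemma \ref{cross}(b) gives $\|\Pi_I\Pi_{I^c}\|_2^2\le\|\Pi_I\Pi_{I^c}\|_1\le C\log n$. Taking differences of two such intervals, we get for every interval $I$
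\begin{equation}\label{proj}
\|(1-\Gamma_I)\Pi_I\|_2=\|(O_I-\Gamma_I)\Pi_I\|_2\le\|O_I-\Gamma_I\|_2\le C\sqrt{\log n}.
\end{equation}

Let $B_I=\Pi_IB_I\Pi_I$ be the symmetric matrix with $(T^\top g)^\top B_I(T^\top g)=g^\top(\Sigma_n(\tilde\vt)-\Sigma_n(\vt))g$ for $g\in\R^I$. It has the same nonzero eigenvalues as $B_{|I|}(\tilde\vt-\vt)$. Put $G_I=\Gamma_IB_I\Gamma_I$. For a candidate $I$, Lemma \ref{fisher}, \eqref{cond} and \eqref{proj} give
\begin{equation}\label{G}
\|G_I\|\le C\ell_m\Delta,\qquad2^{-1/2}\|G_I\|_2=b+o(1),\qquad\|O_I^\top B_IO_I-G_I\|_2\to0 .
\end{equation}

Partition the indices into the chosen candidates $I_1,\dots,I_q$ and the complementary intervals, and split $\operatorname{Cov}_Q(X)-\Sigma_n(\vt)$ into the corresponding blocks. In the coordinates $Y$, the diagonal block of $I_i$ is $O_{I_i}^\top B_{I_i}O_{I_i}$. The other diagonal blocks vanish, except that of $\{1,\dots,k_{a-1}\}$ when $K=1$, whose Hilbert--Schmidt norm is $O(\Delta\sqrt{k_{a-1}})=O(1/t)$. A nonzero off-diagonal block involves an interval of length at most $m$. It equals $e^v(\gamma\langle\cdot,\cdot\rangle_{\bar H}-\langle\cdot,\cdot\rangle_H)$ with $|\gamma-1|+|\bar H-H|\le C\Delta$. By Lemma \ref{cross}(b), (c) and \eqref{angle}, its nuclear norm in the coordinates $Y$ is $O(\Delta\ell_m^2)=o(1)$.

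Hence $\|\operatorname{Cov}_Q(Y)-1-\sum_iG_{I_i}\|_2\to0$. By Pinsker's inequality, $Q$ is at total variation distance $o(1)$ from the law $Q^0$ under which $Y\sim N(0,1+\sum_iG_{I_i})$. Its likelihood ratio factorizes as $dQ^0/d\P_\vt=\prod_iL_{I_i}$, where $L_I$ is the density of $N(0,1+G_I)$ relative to $N(0,1)$ and depends only on $Y_I$.

\emph{Step 3: weak coupling.} Under $Q^0$ write $Y=U\xi$, with $U=(1+\sum_iG_{I_i})^{1/2}$ and $\xi$ standard Gaussian. For a chosen candidate $I$,
\[\log L_I=\tfrac12\tr\big(G_I-\log(1+G_I)\big)+\tfrac12\big(\xi^\top G_I\xi-\tr G_I\big).\]
By \eqref{cond} and \eqref{G}, the first term is $b^2/2+o(t)$, and the second term divided by $b$ converges to $N(0,1)$. The event $A_I=\{L_I\le N'e^{-\sqrt t}\}$ therefore satisfies $\E_\vt[L_I1_{A_I}]=Q^0(A_I)\to p$.

Let $W_i$ be the average of $L_I1_{A_I}$ over list $i$. Under $\P_\vt$ its terms are independent, so $\E_\vt W_i\to p$ and $\operatorname{Var}_\vt W_i\le e^{-\sqrt t}$. The average of $Q^0$ over all choices has density at least $\prod_iW_i$, which converges to $p^q$ in $\P_\vt$-probability. Every level $\alpha$ test thus has worst-case type II error at least
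\[\E_\vt\Big[(1-\varphi)\prod_iW_i\Big]-o(1)\ge(1-\alpha)p^q-o(1).\]
Letting $\eta\downarrow0$ proves the lower bound for $\cA_n^w(x)$, and also for $\cA_n(x)$ if $q=1$.

\emph{Step 4: arbitrary dependence, $q\ge2$.} We make the events $A_{I_i}$ occur together. Let $Q^1$ have density proportional to
\[\Psi=p^{1-q}\prod_i1_{A_{I_i}}+(1-p)^{1-q}\prod_i1_{A_{I_i}^c}\]
relative to $Q^0$. We claim that $\E_{Q^0}[\Psi\mid X_P]\to1$ in $L^1$ for every piece $P$.

The vector $X_P$ generates the same $\sigma$-field as $\Pi'\xi$, where $\Pi'$ projects orthogonally onto $UT^\top\R^P$. As $U$ commutes with $\Gamma_P$, we have $(1-\Gamma_P)\Pi'=U(1-\Gamma_P)\Pi_PU^{-1}\Pi'$. Since $\Pi'$ and $\Gamma_P$ have equal rank, \eqref{proj} gives
\[\|\Pi'-\Gamma_P\|_2^2=2\|(1-\Gamma_P)\Pi'\|_2^2\le C\log n .\]
In the centered part of $\log L_{I_i}$, replace $G_{I_i}$ by $\Pi'G_{I_i}\Pi'$ if $I_i=P$, and by $(1-\Pi')G_{I_i}(1-\Pi')$ otherwise. By \eqref{cond} and \eqref{G}, this changes $\log L_{I_i}$ by $o(1)$ in $L^2$. By the normal limit in Step 3, it changes $A_{I_i}$ only on a set of probability $o(1)$. The modified event with $I_i=P$, if there is one, is determined by $X_P$. The other modified events are jointly independent of $X_P$. Since the original events are independent with probabilities tending to $p$, the claim follows.

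Thus $\E_{Q^0}\Psi\to1$, and the law of each piece under $Q^1$ is at total variation distance $o(1)$ from its law under $Q$. Applying a maximal coupling to each piece produces a law with exactly the prescribed distributions on the pieces, at distance $o(1)$ from $Q^1$. This law belongs to $\cA_n(x)$. The average of $Q^1$ over all choices has density at least $(1-o(1))p^{1-q}\prod_iW_i$, which converges to $p$ in $\P_\vt$-probability. We conclude as in Step 3.
\end{proof}

For every $K$, the detection boundary is therefore $\cE=\sqrt q\,t_n+O(1)$, under weak coupling and under arbitrary dependence alike. For $K\ge4$ the minimax error is strictly larger under arbitrary dependence, since $\Phi(-x)>\Phi(-x)^q$.

\section{Changes in the Hurst exponent or the volatility alone}
For an alternative with constant $\sigma$, let
\[s^2=\frac1{n^2}\sum_{r<r'}|I_r|\,|I_{r'}|\,(H_r-H_{r'})^2 .\]
If the changes occur at observation times, $s^2$ is the variance of the Hurst function over $[0,1]$. For one change it equals $\theta(1-\theta)(H-\tilde H)^2$.

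\begin{cor}
Let $N\to\infty$ and $y\in\R$, and consider alternatives with constant volatility.
\begin{itemize}
\item[(a)] For $K=1$, the minimax type II error over $\{\sqrt n\,s\log n\ge\sqrt{\log\log N}+y\}$ converges to $(1-\alpha)\Phi(-\sqrt2\,y)$, under weak coupling as well as under arbitrary dependence.
\item[(b)] For $K\ge2$, the minimax type II error over the weakly coupled alternatives with $\sqrt n\,s\log n\ge\sqrt q\,(\sqrt{\log N}+y)$ converges to $(1-\alpha)\Phi(-\sqrt2\,y)^q$.
\end{itemize}
Both statements hold for changes of the volatility at constant $H$, with $(H_r-H_{r'})\log n$ replaced by $\log(\sigma_r/\sigma_{r'})$.
\end{cor}
\begin{proof}
For constant $\sigma$ we have $v_r-v_{r'}=-2(H_r-H_{r'})\log n$, and hence $d(\vt_r,\vt_{r'})=|H_r-H_{r'}|(\sqrt2\log n+O(1))$. So $\cE=\sqrt{2n}\,s\log n\,(1+O(1/\log n))$. As $t_n=o(\log n)$, for every $\eta>0$ the stated classes eventually lie between the classes of Theorem \ref{minimax} with $x=\sqrt2\,y\pm\eta$. For constant $H$, we have $d(\vt_r,\vt_{r'})=\sqrt2\,|\log(\sigma_r/\sigma_{r'})|$ exactly.
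\end{proof}

Part (a) with $m_n=1$ is the result announced in \eqref{intro}. The constants do not depend on $H$. Since the lower bounds hold even for known $\vt$, neither the memory of the increments nor the estimation of $H$ and $\sigma$ costs anything at this precision. The proof in \cite{Bib} requires $\theta(1-\theta)\sqrt n\,|H-\tilde H|\log n\to\infty$. Near the ends of the observation period, \eqref{intro} gains a factor $(\theta(1-\theta))^{-1/2}$ over this condition, up to the iterated logarithm.

We have not determined the exact minimax error for bounded $N$, for $K\ge3$ under arbitrary dependence, or for several changes at spacings below $(\log n)^\kappa$. No numerical study is included.

\begin{thebibliography}{99}\small
\bibitem{ADH} E.~Arias-Castro, D.~Donoho and X.~Huo (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.
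\bibitem{BB} R.~Berger and D.~Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem{Bib} M.~Bibinger (2020). Cusum tests for changes in the Hurst exponent and volatility of fractional Brownian motion. \emph{Statist. Probab. Lett.} 161; arXiv:1904.04556.
\bibitem{BF} A.~Brouste and M.~Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46.
\bibitem{BR} J.~Brutsche and L.~Riepl (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\bibitem{CC} P.~Carmona and L.~Coutin (1998). Fractional Brownian motion and the Markov property. \emph{Electron. Commun. Probab.} 3.
\bibitem{CW} H.~P.~Chan and G.~Walther (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23.
\bibitem{CGLL} S.~Cohen, F.~Gamboa, C.~Lacaux and J.-M.~Loubes (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10.
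\bibitem{DS} L.~D\"umbgen and V.~Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.
\bibitem{Hor} L.~Horv\'ath (2001). Change-point detection in long-memory processes. \emph{J. Multivariate Anal.} 78.
\bibitem{IS} Yu.~Ingster and I.~Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{LM} B.~Laurent and P.~Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\bibitem{LR} F.~Lombard and J.~L.~Robbertse (2012). Testing constancy of the Hurst exponent of some long memory stationary Gaussian time series. \emph{South African Statist. J.} 46.
\bibitem{MW} F.~Mies and B.~Wilkens (2025). Rough Hurst function estimation. arXiv:2511.10103.
\bibitem{Moen} P.~A.~J.~Moen (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\bibitem{NS} I.~Norros and E.~Saksman (2009). Local independence of fractional Brownian motion. \emph{Stochastic Process. Appl.} 119; arXiv:0711.4809.
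\bibitem{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51.
\bibitem{WP} G.~Walther and A.~Perry (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. \emph{J. R. Stat. Soc. Ser. B} 84.
\end{thebibliography}
\end{document}
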